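# When Does Early Stopping Dominate Least Squares?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether early stopping has a Stein effect. Can gradient flow on the least squares loss be stopped at a data-dependent time so that its risk is below that of least squares for every coefficient vector? For Gaussian errors, any feature matrix $X$, and estimation or in-sample prediction risk, we prove that this is possible if and only if the smallest nonzero eigenvalue of $X^TX$ has multiplicity at least three. For almost every $X$, then, no stopping rule dominates least squares, however large the dimension. The same argument gives the exact condition for ridge regression, which is far weaker, and shows that averaging the gradient flow iterates recovers the ridge condition. Out-of-sample risk behaves differently: for Gaussian features with $p/n\to\gamma\in(0,1)$, a dominating stopping rule exists exactly when the feature covariance is not a multiple of the identity. Finally, unless all nonzero eigenvalues are equal, every data-dependent choice of stopping time or ridge parameter is inadmissible.

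## 1 INTRODUCTION

Early stopping and ridge regression are often treated as interchangeable. Ali, Kolter and Tibshirani (2019) supported this view by proving that gradient flow at time $t$ has at most 1.69 times the risk of ridge at $\lambda=1/t$. They also observed (their Remark 7) that gradient flow at a fixed time is a unique Bayes estimator, and hence admissible.

Both facts concern a time chosen in advance. For each coefficient vector $\beta_0$, a large enough fixed time improves on least squares, but no fixed time does so for all $\beta_0$. The same is true of a fixed multiple of a normal observation vector, and there James and Stein (1961) showed that choosing the multiple from the data gives an improvement everywhere, in dimension three or more. We ask whether choosing the stopping time from the data can do the same, and whether admissibility survives such a choice.

**Summary of Contributions.** Write $s_1\le\cdots\le s_r$ for the nonzero eigenvalues of $X^TX/n$.

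- For estimation and in-sample risk, some stopping rule dominates least squares if and only if $r\ge3$ and $s_1=s_2=s_3$. The impossibility covers all measurable rules, including randomized ones. It extends to gradient descent with data-dependent step sizes of at most $1/s_r$.
- For ridge, and for time-averaged gradient flow, the exact condition is $\sum_i(s_1/s_i)^2>2$ for estimation risk and $\sum_i s_1/s_i>2$ for in-sample risk.
- For out-of-sample risk, we construct a dominating stopping rule when the eigenvalues are distinct, the condition number is at most $p/6$, and the test covariance is in general position.
- If $s_1<s_r$, only constant rules can be admissible, on any of the three paths.

**Related Work.** The comparison of Ali et al. (2019) was extended to accelerated flows by Sheng and Ali (2022). In random design, Wu et al. (2025) showed that gradient descent dominates ridge, and Kim et al. (2026) that principal components regression dominates both. In these last two papers, dominance holds up to a constant factor, with tuning that may depend on the unknown instance. We use the exact, classical notion and tune from the data. Under this notion ridge is the more favorable path.

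Data-driven stopping has been studied through oracle inequalities, rates and consistency (Kneip, 1994; Raskutti et al., 2014; Blanchard et al., 2018; Patil et al., 2024; Yao et al., 2026). These guarantees allow a remainder term, so they do not decide exact dominance.

The closest work is on minimax ridge regression (Thisted, 1976; Strawderman, 1978; Casella, 1980; Maruyama and Strawderman, 2005). Eigenvalue conditions like our ridge condition appear there and in Bock (1975). Casella proved necessary and sufficient conditions for minimaxity within a class of rules of prescribed form. Our Lemma 2 is a calculation in this tradition. For ridge, what we add is necessity over all rules. We know of no earlier characterization for early stopping.

Our impossibility proof ends in a differential inequality with no global solution, a device of Hodges and Lehmann (1951) and Stein (1956). The picture behind it is the link between admissibility and recurrence due to Brown (1971).

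**Outline.** Section 2 sets up the problem. Section 3 treats estimation and in-sample risk, Section 4 out-of-sample risk, and Section 5 admissibility. Section 6 specializes to Gaussian features, and Section 7 closes with a discussion. Longer proofs are in the supplement.

## 2 PRELIMINARIES

### 2.1 Model and Risks

Fix $X\in\mathbb R^{n\times p}$ of rank $r\ge1$, and let $y\sim N(X\beta_0,\sigma^2I)$ with $\sigma^2$ known. The estimation, in-sample and out-of-sample risks of $\hat\beta$ are
$$
\mathbb E\|\hat\beta-\beta_0\|^2,\qquad \tfrac1n\mathbb E\|X(\hat\beta-\beta_0)\|^2,\qquad \mathbb E(\hat\beta-\beta_0)^T\Sigma(\hat\beta-\beta_0).
$$
Whenever we discuss the last, we assume $r=p$ and $\Sigma\succ0$.

Let $X=\sqrt n\,US^{1/2}V^T$ be a thin singular value decomposition, with $S=\mathrm{diag}(s_1,\dots,s_r)$. Then $z=U^Ty/\sigma\sim N(\theta,I)$, where $\theta=U^TX\beta_0/\sigma$ ranges over $\mathbb R^r$. All our estimators have the form
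$$
\hat\beta=\frac{\sigma}{\sqrt n}VS^{-1/2}(z-g),
$$
and $g=0$ gives the (minimum norm) least squares estimator. The risk of $\hat\beta$ minus that of least squares is $(\sigma^2/n)\Delta(\theta)$, where
$$
\Delta(\theta)=\mathbb E_\theta\big[g^TWg-2(z-\theta)^TWg\big].\tag{1}
$$
For the three risks, $W$ is $S^{-1}$, $I$ and $S^{-1/2}V^T\Sigma VS^{-1/2}$, respectively.

### 2.2 Three Paths

Gradient flow solves $\dot\beta(t)=X^T(y-X\beta(t))/n$ with $\beta(0)=0$. We compare it with ridge, $(X^TX+n\lambda I)^{-1}X^Ty$ at $\lambda=1/t$, and with the averaged flow $t^{-1}\int_0^t\beta(u)\,du$. On these paths $g_i=\psi(ts_i)z_i$ for $t\in[0,\infty]$, where respectively
$$
\psi(x)=e^{-x},\qquad \psi(x)=\frac1{1+x},\qquad \psi(x)=\frac{1-e^{-x}}x .
$$
We reparametrize by $h=\psi(ts_1)\in[0,1]$ and write $a_i(h)=\psi(ts_i)$. Let $\kappa_i=1\{s_i=s_1\}$ for gradient flow, and $\kappa_i=s_1/s_i$ for the other two paths.

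**Lemma 1.** *On each path, there are $K,\eta>0$ such that for all $i$:*

*(a) $a_i$ is an increasing bijection of $[0,1]$, analytic with $a_i'>0$ on $(0,1)$;*

*(b) $\kappa_ih\le a_i(h)\le\min\{h,\ \kappa_ih+Kh^{1+\eta}\}$;*

*(c) $a_i'(h)\le1$ for $0<h\le1/e$.*

The proof is in the supplement.

### 2.3 Rules

A *rule* is any measurable choice of $t\in[0,\infty]$ based on $y$ and independent randomness. It may use $X$, $\sigma^2$, $\Sigma$ and the whole path. Cross-validation and the discrepancy principle are examples. Since $(I-UU^T)y$ is independent of $z$, a rule is a function $h(z,\omega)$, where $\omega$ is independent of $z$ and has a law free of $\theta$.

A rule *dominates least squares* if $\Delta\le0$ everywhere and $\Delta<0$ somewhere. Define the effective dimension
$$
d=\sum_{i=1}^r\kappa_iW_{ii}/\|W\|_2 .
$$
For the first two risks it takes the following values.

| Path | Estimation risk | In-sample risk |
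|---|---|---|
| Gradient flow | multiplicity of $s_1$ | multiplicity of $s_1$ |
| Ridge, averaged flow | $\sum_i(s_1/s_i)^2$ | $\sum_is_1/s_i$ |

## 3 ESTIMATION AND IN-SAMPLE RISK

Sufficiency follows from Stein's identity, and holds for all three risks.

**Lemma 2.** *If $d>2$, the rule $h=(d-2)/(e(d-2)+\|z\|^2)$ satisfies*
$$
\Delta(\theta)\le-\frac{\|W\|_2\,(d-2)^2}{e(d-2)+r+\|\theta\|^2}\qquad\text{for all }\theta .
$$

*Proof.* Let $D=e(d-2)+\|z\|^2$. Then $h\le1/e$ and $\nabla h=-2hz/D$. By Lemma 1,
$$
\operatorname{div}(Wg)=\sum_iW_{ii}a_i(h)-\frac{2h}D\,z^TW\mathrm{diag}(a_i'(h))z\ \ge\ \|W\|_2(d-2)h,
$$
and $g^TWg\le\|W\|_2h^2\|z\|^2\le\|W\|_2(d-2)h$. Gaussian integration by parts in (1) gives $\Delta(\theta)\le-\|W\|_2(d-2)\mathbb E_\theta h$. Jensen's inequality completes the proof. ∎

The converse is our key lemma. It assumes no smoothness or symmetry of the rule.

**Lemma 3.** *Let $W=\mathrm{diag}(w_1,\dots,w_r)\succ0$ and $g_i=A_iz_i$, where $A=A(z,\omega)\in[0,1]^r$. Suppose there are constants $K,\eta>0$ and $b_2,\dots,b_r\ge0$ with $\sum_{i\ge2}b_i\le1$ such that*
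$$
(w_i/w_1)A_i\le b_iA_1+KA_1^{1+\eta},\qquad i=2,\dots,r.\tag{2}
$$
*If $\Delta(\theta)\le0$ for all $\theta$, then $A=0$ almost surely.*

The proof is in the supplement, and the intuition is as follows. Dominance asks the vector field $Wg$ to have positive divergence on average, so it must carry flux to infinity. Far along the first axis, (2) lets its flow lines spread no faster than $z_i\propto z_1^{b_i}$. Their cross-section therefore grows at most linearly, as in the plane, where there is no Stein effect.

**Theorem 1.** *Consider estimation or in-sample risk, any $X$, and any of the three paths.*

*(a) If $d>2$, some rule has strictly smaller risk than least squares at every $\beta_0$.*

*(b) If $d\le2$, a rule whose risk never exceeds that of least squares has $t=\infty$ almost surely.*

*(c) If $d\le2$, then for each $\theta_0$ and $\delta>0$ there is $\epsilon>0$ such that every rule with $\Delta(\theta_0)\le-\delta$ has $\sup_\theta\Delta(\theta)\ge\epsilon$.*

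*In particular, early-stopped gradient flow can dominate least squares if and only if $s_1$ has multiplicity at least three.*

*Proof.* Part (a) is Lemma 2. For part (b), $W$ is diagonal with $w_1=\|W\|_2$. Lemma 1(b) gives (2) with $b_i=\kappa_iw_i/w_1$, and $\sum_{i\ge2}b_i=d-1\le1$. So Lemma 3 applies.

For part (c), suppose rules $h_k$ have $\Delta_k(\theta_0)\le-\delta$ and $\sup\Delta_k\le1/k$. Under $\theta=0$ the laws of $(z,h_k)$ are tight. A subsequential limit has first marginal $N(0,I)$, and so defines a randomized rule. By a change of measure, $\Delta_k(\theta)$ is the expectation under $\theta=0$ of a continuous function of $(z,h_k)$ bounded by $C_\theta(1+\|z\|^2)e^{\theta^Tz}$. Uniform integrability shows that the limit rule has $\Delta\le0$ and $\Delta(\theta_0)\le-\delta$, contradicting part (b). ∎

**Remark 1.** The eigenvalue $s_1$ is simple for Lebesgue-almost every $X$. Even with eigenvalues $1,1.1,1.2$, ridge and the averaged flow can dominate least squares in either risk, while gradient flow cannot.

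**Remark 2.** Consider gradient descent from zero, with the number of steps and the step sizes $\epsilon_k\in[0,1/s_r]$ all chosen from the data. Bernoulli's inequality gives $A_i=\prod_k(1-\epsilon_ks_i)\le A_1^{s_i/s_1}$. By Lemma 3, no such procedure dominates least squares in either risk when $s_1$ has multiplicity at most two.

## 4 OUT-OF-SAMPLE RISK

When $\Sigma$ does not commute with $X^TX$, the matrix $W$ is not diagonal, and the conclusion of Theorem 1(b) can fail.

For $j\le p$, let $J=\{1,\dots,j\}$. Let $c\in\mathbb R^p$ be supported on $J$ with $W_{JJ}c_J=e_j$, and set $u=Wc$. We say $\Sigma$ is in *general position at $j$* if $c_i\ne0$ for all $i<j$ and $u_i\ne0$ for all $i>j$.

**Theorem 2.** *Let $s_1<\cdots<s_p$. Suppose that, for some $j$, $\Sigma$ is in general position at $j$ and*
$$
\sum_{i\le j}\Big(\frac{2s_i}{s_j}-1\Big)>2.\tag{3}
$$
*Then some stopping rule for gradient flow has strictly smaller out-of-sample risk than least squares at every $\beta_0$.*

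The rule is constructed in the supplement. It randomizes among $p+1$ stopping times, one of them infinite. When $n>p$, the randomness can be taken from the least squares residual, so the rule is a function of $y$ alone.

**Remark 3.** Condition (3) holds for some $j$ whenever $s_p/s_1\le p/6$. To see this, let $P_j=s_1+\cdots+s_j$. If (3) fails for all $j$, then $s_j\ge2P_j/(j+2)$, so $P_j\ge P_{j-1}(j+2)/j$. Hence $ps_p\ge P_p\ge s_1(p+1)(p+2)/6$, which forces $s_p/s_1>p/6$.

## 5 ADMISSIBILITY

A rule is *admissible* if no estimator, on or off the path, dominates it. A constant $t<\infty$ is admissible by the Bayes argument of Ali et al. (2019), using the prior $\theta_i\sim N(0,1/\psi(ts_i)-1)$. The next result, proved in the supplement, is a converse.

**Theorem 3.** *Suppose $s_1<s_r$. On any of the three paths, and under any of the three risks, an admissible rule is almost surely constant.*

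**Remark 4.** The assumption is needed. If all $s_i$ are equal, the Bayes estimator for a nondegenerate scale mixture of spherical normal priors is a nonconstant admissible rule.

## 6 GAUSSIAN FEATURES

For Gaussian features in the Marchenko–Pastur regime with $\gamma<1$, the preceding results settle every combination of path and risk. Risks remain conditional on $X$.

**Theorem 4.** *Let $X$ have i.i.d. $N(0,\Sigma)$ rows, with the eigenvalues of $\Sigma$ in a fixed compact subset of $(0,\infty)$. Let $p/n\to\gamma\in(0,1)$, with $\sigma^2$ fixed. With probability tending to one, the following hold.*

*(a) Ridge and the averaged flow can dominate least squares in each of the three risks. For fixed $B$, the improvement over $\|\beta_0\|\le B$ is bounded below by a positive constant independent of $n$.*

*(b) Gradient flow cannot dominate least squares in estimation or in-sample risk.*

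*(c) Gradient flow can dominate least squares in out-of-sample risk if and only if $\Sigma$ is not a multiple of $I$.*

*Proof.* The $s_i$ are almost surely distinct. For $\Sigma=I$ the extreme ones converge to $(1\pm\sqrt\gamma)^2$ (Bai and Yin, 1993). So in general, with probability tending to one, the eigenvalues of $S$ and $W$ lie in a fixed compact subset of $(0,\infty)$.

In part (a), $d$ is then of order $n$, and $\|\theta\|^2=O(n)$ for $\|\beta_0\|\le B$. Lemma 2 gives the claim. Part (b) follows from Theorem 1, as does part (c) when $\Sigma\propto I$.

Now let $\Sigma\not\propto I$. By Theorem 2 and Remark 3, it suffices to show that general position holds almost surely at every $j$. Diagonal rescaling of $W$ does not affect this property, so we may replace $W$ by $V^T\Sigma V$.

For fixed $i\ne j$, the relevant entry $c_i$ or $u_i$ is then a real-analytic function of $V$ on the orthogonal group. On each component of the group, we can choose $V$ so that $V^T\Sigma V$ is diagonal except for nonzero entries at $(i,j)$ and $(j,i)$. The function is nonzero at such $V$, so its zero set is Haar-null. Finally, the law of $X^TX$ is absolutely continuous with respect to its law under $\Sigma=I$, for which the eigenvectors are Haar distributed. ∎

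## 7 DISCUSSION

Gradient flow and ridge have comparable risks at fixed tuning parameters, yet they differ in what data-dependent tuning can achieve. The difference comes from the end of the path. Ridge approaches least squares at the same rate in every direction, while gradient flow eventually shrinks almost entirely within the bottom eigenspace. Averaging the iterates removes this difference.

Our results concern exact dominance. The loss forced by Theorem 1(c) may be very small, especially when the bottom eigenvalues are nearly tied, and so may the gain in Theorem 2. Their sizes remain to be determined. Also open are an exact condition for out-of-sample dominance at arbitrary $(X,\Sigma)$, and the positive results when $\sigma^2$ is unknown. The impossibility results hold in that case a fortiori.

# Supplementary Material

## S.1 Proof of Lemma 1

Each $\psi$ is analytic with $\psi'<0$, and decreases from 1 to 0. This gives part (a) and $a_i(h)\le h$.

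For gradient flow, the rest of part (b) follows from $a_i(h)=h^{s_i/s_1}$. For the other two paths, $x\psi(x)$ increases to 1. With $x=ts_1$, this gives $\kappa_ih\le a_i(h)\le\kappa_i/x$. If $x\ge1$, both paths satisfy $1/x\le\psi(x)+2\psi(x)^2$. If $x<1$, then $h\ge1/2$ and $a_i(h)\le4h^2$. So $K=4$ and $\eta=1$ suffice.

For part (c), $a_i'(h)=\chi(ts_i)/\chi(ts_1)$, where $\chi(x)=-x\psi'(x)$. On the three paths, $\chi(x)$ equals
$$
xe^{-x},\qquad \frac{x}{(1+x)^2},\qquad\frac{1-(1+x)e^{-x}}{x}.
$$
The first two decrease for $x\ge1$. The third decreases for $x\ge2$, where $e^x>1+x+x^2$. In each case $\psi(ts_1)\le1/e$ places $ts_1$ in the stated range. ∎

## S.2 Proof of Lemma 3

Scale $W$ so that $w_1=1$, and write $h=A_1$. By (2), it suffices to show that $h=0$ almost surely. Suppose not. Below, $\phi$ is the standard normal density, and $c,C$ are positive constants that may depend on the rule but not on $\rho$.

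**Step 1: symmetrization.** Before evaluating $A$, flip the sign of its argument $z_1$ with probability $1/2$. Since $W$ is diagonal, this replaces $\Delta(\theta)$ by its average over $\pm\theta_1$. All hypotheses are preserved. We may therefore assume that $\bar h(z)=\mathbb E[h\mid z]$ is even in $z_1$.

**Step 2: averaging over $\theta_2,\dots,\theta_r$.** Define
$$
f(x)=\int_0^1ve^{-vx^2/2}\,dv,\qquad q(x)=-xf'(x)/f(x).
$$
The function $f$ decreases in $|x|$, while $x^4f(x)=\int_0^{x^2}ve^{-v/2}dv$ increases. Hence $0\le q\le4$. For $\ell\ge1$,
$$
f(x/\ell)=\int\phi(x-\vartheta)\,\pi_\ell(d\vartheta),\qquad \pi_\ell=\sqrt{2\pi}\,\ell\int_0^1\sqrt v\,N(0,\ell^2/v-1)\,dv .
$$
The measure $\pi_\ell$ is finite and has a finite second moment. Differentiating in $x$ gives
$$
x\int(x-\vartheta)\phi(x-\vartheta)\,\pi_\ell(d\vartheta)=q(x/\ell)f(x/\ell).
$$

For $\rho\ge1$ and $\ell_2,\dots,\ell_r\ge1$, put $q_i=q(z_i/\ell_i)$ and
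$$
\langle G\rangle=\int\mathbb E[G\mid z]\ \phi(z_1-\rho)\prod_{i\ge2}f(z_i/\ell_i)\,dz .
$$
Set $\theta_1=\rho$ and integrate $\Delta(\theta)\le0$ against $\prod_{i\ge2}\pi_{\ell_i}(d\theta_i)$. The second moments justify Fubini's theorem, and we obtain
$$
\sum_iw_i\langle A_i^2z_i^2\rangle\le2\langle hz_1(z_1-\rho)\rangle+2\sum_{i\ge2}w_i\langle A_iq_i\rangle .
$$
Keeping only the first term on the left and using (2),
$$
\langle hz_1(z_1-\rho)\rangle\ge\tfrac12\langle h^2z_1^2\rangle-\sum_{i\ge2}b_i\langle hq_i\rangle-4rK\langle h^{1+\eta}\rangle.\tag{S.1}
$$

**Step 3: an exponential lower bound.** Take all $\ell_i=1$, and let $F_0(\rho)=\langle hz_1\rangle$. The left side of (S.1) is $F_0'$, so $F_0'\ge-C\langle h\rangle$.

We can write $\langle h\rangle=e^{-\rho^2/2}L(\rho)$ and $F_0=e^{-\rho^2/2}L'(\rho)$. Here $L(\rho)=\int e^{\rho x}\mu(dx)$ for a nonzero, symmetric, absolutely continuous measure $\mu$. Thus $L'(1)>0$, and $L'/L$ is nondecreasing because $\log L$ is convex. It follows that $\langle h\rangle\le CF_0$ for $\rho\ge1$. Therefore $F_0'\ge-CF_0$, and
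$$
F_0(\rho)\ge ce^{-C\rho},\qquad\rho\ge1.\tag{S.2}
$$

**Step 4: widening the prior.** From now on take $\ell_i=\rho^{b_i}$, and let $F(\rho)=\langle hz_1\rangle$. Then $\langle1\rangle\le C\rho$, because $\sum b_i\le1$.

By Step 1, $\int\bar h(z)z_1\phi(z_1-\rho)\,dz_1\ge0$ for all $z_2,\dots,z_r$. Since $f(z_i/\ell_i)\ge f(z_i)$, we get $F\ge F_0$. Differentiating under the integral,
$$
F'=\langle hz_1(z_1-\rho)\rangle+\sum_{i\ge2}\frac{b_i}\rho\langle hz_1q_i\rangle .
$$
The new sum nearly cancels the sum in (S.1), leaving
$$
F'\ge\tfrac12\langle h^2z_1^2\rangle-\frac4\rho\langle h|z_1-\rho|\rangle-4rK\langle h^{1+\eta}\rangle.\tag{S.3}
$$

**Step 5: the error terms.** Let $E=\{|z_1-\rho|\le\rho^{2/3}\}$. By the Gaussian tail bound and (S.2), for all large $\rho$,
$$
\big\langle(1+|z_1|+|z_1-\rho|)1_{E^c}\big\rangle\le C\rho^2e^{-\rho^{4/3}/2}\le\rho^{-2}F .
$$
For large $\rho$ we have $z_1\ge\rho/2$ on $E$, so $\langle h1_E\rangle\le(2/\rho)\langle hz_11_E\rangle\le4F/\rho$. Consequently
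$$
\rho^{-1}\langle h|z_1-\rho|\rangle\le5\rho^{-4/3}F .
$$
Considering $h\le1/\rho$ and $h>1/\rho$ separately gives $h^{1+\eta}\le\rho^{-\eta}h+\rho h^2$. On $E$, $\rho h^2\le4h^2z_1^2/\rho$. Hence
$$
\langle h^{1+\eta}\rangle\le4\rho^{-1-\eta}F+\frac4\rho\langle h^2z_1^2\rangle+\rho^{-2}F .
$$

**Step 6: the contradiction.** By Cauchy–Schwarz, $F^2\le\langle h^2z_1^2\rangle\langle1\rangle\le C\rho\langle h^2z_1^2\rangle$. Let $\zeta=\min\{\eta,1/3\}$. For all large $\rho$, (S.3) and Step 5 give
$$
F'\ge\tfrac14\langle h^2z_1^2\rangle-C\rho^{-1-\zeta}F\ge\frac{cF^2}\rho-C\rho^{-1-\zeta}F .
$$
With these constants, the positive function $\exp(C\rho^{-\zeta}/\zeta)/F(\rho)$ has derivative at most $-c/\rho$. It therefore tends to $-\infty$, which is impossible. ∎

## S.3 Proof of Theorem 2

We build a vector field with positive divergence on a horn-shaped region, and then realize it as $W\mathbb E[g\mid z]$ for a stopping rule.

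**Step 1: coordinates.** By (3), we can fix $\alpha>2$ such that the exponents $\nu_i=1-\alpha|s_i-s_j|/s_j$ satisfy
$$
\Gamma:=\sum_{i\le j}\nu_i-\alpha>0 .
$$
Note that $\nu_j=1$ and $\nu_i<1$ for $i\neq j$.

Define $x=Tz$ by $x_i=z_i$ for $i\le j$ and $x_i=(W^{-1}z)_i$ for $i>j$. If $Tz=0$ then $z^TW^{-1}z=0$, so $T$ is invertible. The definitions of $c$ and $u$ give $Tu=e_j$ and $c_j>0$. Write $R=x_j$.

The matrix $M_{ik}=e^{-ks_i}$, $1\le i,k\le p$, is a row-scaled Vandermonde matrix with distinct nodes, so it is invertible. Let $\mu=m_0M\mathbf 1$, with $m_0>0$ chosen so that $\mu_j=c_j$. All $\mu_i$ are positive.

**Step 2: the field.** For small $\delta>0$ and large $R_0\ge1$, let $\Omega$ be the set where $R>R_0$ and
$$
\Big|x_iR^{-\nu_i}-\frac{c_i}{\mu_i}\Big|<\delta\quad(i<j),\qquad\Big|x_i-\mu_iu_i\int_1^Rv^{\nu_i-1}dv\Big|<1\quad(i>j).
$$
Define $Y_i(x)=\nu_ix_i$ for $i\le j$ and $Y_i(x)=\mu_iu_iR^{\nu_i}$ for $i>j$. Let $N(z)=T^{-1}Y(Tz)$.

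Along the flow of $N$ we have $\dot R=R$, and the expressions inside the absolute values above are constant. So $N$ is tangent to the sides of $\Omega$ and points inward at the base $R=R_0$. Divergence is unchanged by a linear change of coordinates, so
$$
\operatorname{div}(R^{-\alpha}N)=\Gamma R^{-\alpha}.\tag{S.4}
$$

**Step 3: the rule.** Uniformly on $\Omega$ as $R\to\infty$, both $x$ and $Y$ equal $Re_j+o(R)$. Therefore $z=Ru+o(R)$ and $W^{-1}N=Rc+o(R)$. For $i>j$ we also have the exact identity $(W^{-1}N)_i=Y_i$.

By general position, no $z_i$ vanishes on $\Omega$ when $\delta$ is small and $R_0$ is large. Define
$$
\xi_i(z)=R^{\alpha(s_i-s_j)/s_j}\,(W^{-1}N)_i/z_i .
$$
Then
$$
\xi_i=\frac{c_i+o(1)}{x_iR^{-\nu_i}}\quad(i\le j),\qquad \xi_i=\frac{\mu_iu_i}{u_i+o(1)}\quad(i>j).
$$
Thus $\xi$ is uniformly as close to $\mu$ as we wish. Fix $\delta$ so that, for all large $R_0$, every entry of $M^{-1}\xi(z)$ lies in $(0,2m_0)$ on $\Omega$.

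Set $\epsilon=1/(2pm_0)$. If $z\in\Omega$, stop at time
$$
t=k+(\alpha/s_j)\log R\quad\text{with probability }\epsilon\,(M^{-1}\xi(z))_k,\qquad k=1,\dots,p .
$$
With the remaining probability, and whenever $z\notin\Omega$, take $t=\infty$. On $\Omega$ we get $\mathbb E[e^{-ts_i}\mid z]=\epsilon R^{-\alpha s_i/s_j}\xi_i$, which means that
$$
W\,\mathbb E[g\mid z]=\epsilon R^{-\alpha}N\,1_\Omega.\tag{S.5}
$$

**Step 4: the risk.** On $\Omega$ we have $|g_i|\le R^{-\alpha s_i/s_j}|z_i|$. Also $|z_i|=O(R^{\nu_i})$ for $i\le j$, and $|z_i|=O(R)$ for $i>j$. In both cases $|g_i|=O(R^{1-\alpha})$. Hence $g^TWg\le CR^{2-2\alpha}1_\Omega$, where $C$ does not depend on $R_0$ once $R_0$ is large.

Apply the divergence theorem on $\Omega$ to $R^{-\alpha}N$ times the $N(\theta,I)$ density. The sides contribute nothing, the flux at the base is inward, and Gaussian decay removes the term at infinity. By (S.4) and (S.5),
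$$
\mathbb E_\theta[(z-\theta)^TWg]\ge\epsilon\Gamma\,\mathbb E_\theta[R^{-\alpha}1_\Omega].
$$
Substituting in (1),
$$
\Delta(\theta)\le\mathbb E_\theta\big[(CR^{2-\alpha}-2\epsilon\Gamma)R^{-\alpha}1_\Omega\big].
$$
Since $\alpha>2$, we can choose $R_0$ with $CR_0^{2-\alpha}\le\epsilon\Gamma$. As $\Omega$ is open and nonempty, $\Delta(\theta)<0$ for every $\theta$. ∎

## S.4 Proof of Theorem 3

We use Theorem 3.1.1 of Brown (1971). It states that if $\hat\theta(z)$ is admissible for the mean of $z\sim N(\theta,I)$ under squared error, then $\hat\theta(z)=z+\nabla\log m(z)$ almost everywhere. Here $m(z)=\int e^{-\|z-\theta\|^2/2}\pi(d\theta)$ for a nonzero measure $\pi$, and $m$ is finite for all $z$. Such an $m$ is a Gaussian times an everywhere finite Laplace transform, so it extends to an entire function on $\mathbb C^r$.

**Step 1: the rule is analytic.** Take an admissible rule. Then $\hat\theta=z-g$ is admissible for $\theta$ under the quadratic loss with matrix $W$. By strict convexity of this loss, $h$ is almost surely a function of $z$.

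The estimator $\hat\theta$ is also admissible under squared error (Shinozaki, 1975). Indeed, if $\hat\theta+v$ dominated it under squared error, expanding the square shows that $\hat\theta+\lambda_{\min}(W)W^{-1}v$ would dominate it under $W$. Brown's theorem now gives, almost everywhere,
$$
\partial_im(z)=-a_i(h(z))\,z_i\,m(z),\qquad i=1,\dots,r.\tag{S.6}
$$
The case $i=1$ gives $|\partial_1m|\le|z_1|m$, so $\partial_1m$ vanishes on $\{z_1=0\}$. Hence $h=-\partial_1m/(z_1m)$ has a real-analytic version on $\mathbb R^r$. For this version, (S.6) holds everywhere by continuity.

**Step 2: its level sets are pieces of ellipsoids.** Suppose $h$ is not constant. Choose a point $z^0\ne0$ with $\nabla h(z^0)\ne0$; then $0<h(z^0)<1$. In a suitable neighborhood of $z^0$, the level sets $L_\tau=\{h=\tau\}$ are connected smooth hypersurfaces avoiding the origin, for $\tau$ in an open interval within $(0,1)$.

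We use the symmetry of the Hessian of $\log m$, as in Berger and Srinivasan (1978). For $i\ne k$, (S.6) gives
$$
a_i'(h)z_i\,\partial_kh=a_k'(h)z_k\,\partial_ih .
$$
So the vector $(a_i'(\tau)z_i)_i$ is normal to $L_\tau$, and $\sum_ia_i'(\tau)z_i^2$ equals a constant $c_\tau>0$ there. Thus $L_\tau$ is an open piece of an ellipsoid.

By (S.6), the gradient of $\log m+\frac12\sum_ia_i(\tau)z_i^2$ vanishes on $L_\tau$. Hence, for some $C_\tau>0$, on $L_\tau$ we have
$$
m(z)=C_\tau\exp\Big(-\tfrac12\sum_ia_i(\tau)z_i^2\Big),\qquad\partial_im(z)=-a_i(\tau)z_im(z).\tag{S.7}
$$

**Step 3: the complexified ellipsoids meet.** Since $r\ge2$, the quadric
$$
Q_\tau=\Big\{z\in\mathbb C^r:\sum_ia_i'(\tau)z_i^2=c_\tau\Big\}
$$
is a connected complex manifold. Near a point of $L_\tau$, some $r-1$ of the coordinates form a holomorphic chart in which $L_\tau$ is an open set of real points. Both sides of each identity in (S.7) are entire. By the identity theorem, (S.7) holds on all of $Q_\tau$.

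Now $a_1'\equiv1$, while $a_r'$ is not constant on any interval. Otherwise analyticity would give $a_r(h)\equiv h$, contrary to $s_r>s_1$. We can therefore choose $\tau\ne\tau'$ for which $(a_i'(\tau))_i$ and $(a_i'(\tau'))_i$ are linearly independent. The equations of $Q_\tau$ and $Q_{\tau'}$ are linear in $(z_1^2,\dots,z_r^2)$, so they have a common solution $z\in\mathbb C^r$.

At this point, the first identity in (S.7) gives $m(z)\ne0$. The second then gives $(a_i(\tau)-a_i(\tau'))z_i=0$ for all $i$. Each $a_i$ is strictly increasing, so $z=0$. This contradicts $c_\tau>0$. ∎
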